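\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
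\newcommand{\wO}{\widetilde{O}}

\begin{document}
\title{Quantum state certification:\\ a square-root law and nearly linear circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\u{a}descu, O'Donnell, and Wright showed that $O(d/\eps)$ copies of an unknown $d$-dimensional state~$\rho$ suffice to certify that it has fidelity $1-\eps$ with a known state~$\sigma$. We show that this is one case of a general square-root law. For every~$\sigma$ and every $D$-dimensional space of observables, commuting or not, $O(\sqrt{D}/\eps)$ copies of an arbitrary~$\rho$ certify that $\rho$ and~$\sigma$ are within infidelity~$\eps$ of two states that agree exactly on that space. If $\rho$ and~$\sigma$ lie in a known $D$-dimensional linear space of matrices, the same number of copies certifies the fidelity itself. Both bounds are independent of~$d$, are robust with respect to Bures $\chi^2$-divergence, and give the original theorem when $D=d^2$. The first is optimal for every space of observables once $\eps$ is small. We also achieve the original guarantee, for every diagonal~$\sigma$, with $O(d/\eps)$ copies, $\wO(d/\eps)$ gates, and polylogarithmic depth.
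\end{abstract}

\section{Introduction}

Suppose a device is meant to prepare a mixed state $\sigma\in\mathbb{C}^{d\times d}$, and we can run it $n$ times to obtain copies of its true output~$\rho$. \emph{State certification} is the task of deciding from these copies whether the device meets its specification. The basic result is due to B\u{a}descu, O'Donnell, and Wright~\cite[Theorem~1.1]{BOW19}. Writing $\F$ for fidelity and $\chi^2$ for Bures $\chi^2$-divergence, it says that $n=O(d/\eps)$ copies suffice to distinguish
\begin{equation}\label{eq:bow}
\chi^2(\rho\|\sigma)\le .49\eps \qquad\text{from}\qquad \F(\rho,\sigma)<1-\eps .
\end{equation}
This number of copies is optimal in the worst case~\cite{OW15}.

For $q$ qubits, however, $d=2^q$, and the theorem offers nothing to an experimenter with fewer than $2^q$ copies. Often the relevant number of parameters is far below~$d^2$. One may care only about the few-body observables of~$\rho$, or one may know that $\rho$ is a mixture of~$\sigma$ and a list of faulty states. Now $d$ is the square root of the number of entries in a density matrix, and certifying a probability distribution on $d$ outcomes takes about $\sqrt d$ samples. Does certification always cost at most the square root of the number of parameters?

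There is also the cost of the measurement. The efficient implementations in~\cite{BOW19} are for a different test, based on Hilbert--Schmidt distance, and use $\mathrm{poly}(n,d)$ gates. Can \eqref{eq:bow} be decided in about the time it takes to read the copies?

\subsection{Our results}

An \emph{observable space} is a real linear space~$\cA$ of Hermitian $d\times d$ matrices that contains~$I$. Two states \emph{agree on~$\cA$} if they give the same expectation to every $H\in\cA$. Let $\B=\sqrt{2(1-\F)}$ be the Bures distance, and define
\[
\B_{\cA}(\rho,\sigma)=\min\{\B(\rho,\rho')+\B(\sigma,\sigma') : \text{the states $\rho',\sigma'$ agree on $\cA$}\}.
\]
Always $\B_\cA\le\B$, with equality when $\cA$ contains all observables. Our main theorem makes no assumption about $\rho$, $\sigma$, or the structure of~$\cA$. Throughout, $0<\eps\le1$, and ``whp'' means with probability at least~$2/3$.

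\begin{theorem}\label{thm:main}
For every state~$\sigma$ and every observable space~$\cA$ of dimension~$D$, there is a test on $n=O(\sqrt D/\eps)$ copies of~$\rho$ that (whp) reports ``close'' if $\chi^2(\rho\|\sigma)\le1.96\eps$ and ``far'' if $\B_\cA(\rho,\sigma)^2>2\eps$. It also reports ``far'' (whp) unless
\begin{equation}\label{eq:uniform}
|\tr((\rho-\sigma)H)|\le2\sqrt{\eps\Var_\sigma[H]}+\eps\|H\|\qquad\text{for all }H\in\cA .
\end{equation}
The implied constant is universal.
\end{theorem}

When $\cA$ contains all observables, $D=d^2$ and the condition $\B_\cA^2>2\eps$ reads $\F<1-\eps$. So Theorem~\ref{thm:main} contains~\eqref{eq:bow}.\footnote{The constant $1.96$ is not new; it can be read off from the proof in~\cite{BOW19}.} Smaller spaces give guarantees far below $d$ copies. For instance, the Pauli operators of weight at most~$k$ give the following.

\begin{corollary}\label{cor:marginals}
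Fix $k$, and let $\sigma$ be any $q$-qubit state. There is a test on $O(q^{k/2}/\eps)$ copies that (whp) accepts if $\chi^2(\rho\|\sigma)\le1.96\eps$, and rejects unless there are states $\rho',\sigma'$ with $\F(\rho,\rho')\ge1-\eps$ and $\F(\sigma,\sigma')\ge1-\eps$ whose $k$-qubit marginals all coincide.
\end{corollary}

Linear constraints on the state let us certify the fidelity itself.

\begin{theorem}\label{thm:family}
Let $\cV$ be a real linear space of Hermitian matrices of dimension~$D$, and let $\sigma\in\cV$ be a state. Given $O(\sqrt D/\eps)$ copies of a state $\rho\in\cV$, one can distinguish (whp) $\chi^2(\rho\|\sigma)\le1.96\eps$ from $\F(\rho,\sigma)<1-\eps$.
\end{theorem}

This contains both the quantum bound $O(d/\eps)$ and the classical bound $O(\sqrt d/\eps)$ of~\cite{DKW18}. Counting dimensions gives further cases.

\begin{corollary}
Certification in fidelity is possible with $O(\sqrt M/\eps)$ copies among the mixtures of any $M$ known states, with $O(\sqrt s/\eps)$ copies among density matrices supported on $s$ prescribed entries, and with $O(q^{3/2}/\eps)$ copies among permutation-invariant $q$-qubit states.
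\end{corollary}

For small~$\eps$, there is no observable space on which Theorem~\ref{thm:main} can be improved.

\begin{theorem}\label{thm:lower}
Let $\cA$ be any observable space of dimension $D\ge2$, let $\sigma=I/d$, and let $\eps\le1/(25d)$. Distinguishing (whp) $\rho=\sigma$ from $\B_\cA(\rho,\sigma)^2>2\eps$ requires more than $\sqrt{D-1}/(50\eps)$ copies, even under the promise $\rho\in\cA$. If $\cA$ is spanned by Pauli operators, this holds for all $\eps\le1/(50\ln(20d))$.
\end{theorem}

Thus Corollary~\ref{cor:marginals} is tight when $\eps$ is at most a small multiple of $1/q$, and Theorem~\ref{thm:family} is tight at small~$\eps$ for every $\cV$ containing~$I$.

In the unrestricted case $D=d^2$ no copies can be saved in the worst case, and our improvement is computational. Circuits consist of arbitrary one- and two-qubit gates, with ancillas and no geometric constraints. The notation $\wO$ hides powers of $\log(2d/\eps)$.

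\begin{theorem}\label{thm:circuit}
For every diagonal~$\sigma$, problem~\eqref{eq:bow} is solved (whp) by a circuit on $O(d/\eps)$ copies with size $\wO(d/\eps)$ and depth $\wO(1)$.
\end{theorem}

The size is optimal up to logarithms, because a circuit must touch every copy it uses. For general~$\sigma$ one first rotates each copy into the eigenbasis of~$\sigma$, as in~\cite{BOW19}, and the cost of that step is extra. It cannot always be avoided.

\begin{corollary}\label{cor:dense}
For every~$\sigma$, problem~\eqref{eq:bow} is solved (whp) with $O(d/\eps)$ copies and $\wO(d^2/\eps)$ gates. For $\eps$ below a universal constant, some~$\sigma$ requires $\Omega(d^2/\log d)$ gates.
\end{corollary}

\subsection{Outline of the paper}

Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:prelim} collects facts about distances and variances. Section~\ref{sec:est} gives a tester for targets that are well conditioned relative to~$\cA$. Section~\ref{sec:cond} shows how to condition any target, and proves Theorems~\ref{thm:main} and~\ref{thm:family}. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:impl} constructs the circuits.

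\section{Prior work on quantum and classical identity testing}\label{sec:prior}

\subsection{Prior quantum certification}

\paragraph{Copy complexity.} The bound $\Theta(d/\eps^2)$ for trace distance was proved for $\sigma=I/d$ in~\cite{OW15} and extended to all~$\sigma$ in~\cite{BOW19}. The fidelity tester of~\cite{BOW19} depolarizes each copy slightly, measures a two-copy observable averaged over all pairs, and applies Chebyshev's inequality. We keep this outline. Depolarizing has to be replaced, since it brings a dependence on~$d$, and we need a second observable to control the variance of the first.

Later work refines the trace-distance bound according to the spectrum of~$\sigma$~\cite{CLO22,OW25}, limits the number of copies measured together~\cite{CHLL22,WC26}, or allows non-identical copies~\cite{DFMO25}. With single-copy measurements, certifying a rank-$r$ target in fidelity takes $\widetilde\Theta(r^{3/2}/\eps)$ copies~\cite{SST26}. All of these bounds are at least linear in~$d$ for highly mixed targets. A square root of a parameter count appears in~\cite{FSG23}, where identity of a collection of $N$ states is tested in trace distance with $O(\sqrt N d/\eps^2)$ copies. That problem is block diagonal, whereas our spaces need not be closed under any product.

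\paragraph{Circuits.} The implementations in~\cite{OW15,BOW19} use weak Schur sampling. This reduces to the Fourier transform over the symmetric group, for which Beals's algorithm has size and depth $n^3$ up to logarithms~\cite{BGO26}. Other recent circuits for these tasks are in~\cite{BBC+26,BJPM26,Sym26}. For $d=2$ there is a Schur transform of nearly linear size and polylogarithmic depth~\cite{SU26}. We know of no published circuit of nearly linear size for~\eqref{eq:bow}.

Our circuit groups eigenvalues by scale, as in~\cite{CLO22,OW25}, and uses the commuting Casimir operators of a Gelfand--Tsetlin chain. Its other known ingredients are the Jucys--Murphy elements~\cite{Juc74,Mur81}, quantum walks~\cite{Sze04,LC19}, and parallel memory access by sorting~\cite{BBG+13}.

\subsection{Prior classical testing}

Testing identity to a known distribution in total variation takes $\Theta(\sqrt d/\eps^2)$ samples~\cite{Pan08,VV17}, and the $\chi^2$-robust versions are in~\cite{ADK15,DKW18}. Testing the means of finitely many orthonormal functions goes back to Neyman~\cite{Ney37}.

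The closest classical result to Section~\ref{sec:est} is the mean tester of Canonne, Chen, Kamath, Levi, and Waingarten~\cite{CCK+21}. It separates the uniform distribution on the hypercube from all distributions with large mean vector. We take from it the idea of checking higher moments to control the variance. We need only one such check, and it works for an arbitrary target and noncommuting observables.

The determinant arguments in Section~\ref{sec:cond} adapt the optimal designs of Kiefer and Wolfowitz~\cite{KW60} and the change of density of Lewis~\cite{Lew78}. The lower bound uses the second-moment method of~\cite{Pan08}, whose quantum form appears in~\cite{OW25}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distances and divergences}

We write $\|\cdot\|$ for the operator norm and $\hs{\cdot}$ for the Hilbert--Schmidt norm. The fidelity is $\F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\B$ is a metric. By Uhlmann's theorem,
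\begin{equation}\label{eq:uhl}
\F(\rho,\sigma)=\max|\tr(A^\dagger A')|,\qquad \B(\rho,\sigma)=\min\hs{A-A'},
\end{equation}
over square matrices with $AA^\dagger=\rho$ and $A'A'^\dagger=\sigma$. Since the square root is operator monotone,
\begin{equation}\label{eq:dom}
\rho'\succeq c\rho\quad\Longrightarrow\quad\F(\rho,\rho')\ge\sqrt c .
\end{equation}

\begin{definition}
The \emph{$\chi^2$-divergence on~$\cA$} is
\[
\chi^2_\cA(\rho\|\sigma)=\sup_{H\in\cA}\bigl\{2\tr((\rho-\sigma)H)-\tr(\sigma H^2)\bigr\}.
\]
When $\cA$ contains all observables we omit the subscript.
\end{definition}

The last case is the Bures $\chi^2$-divergence. Indeed, put $A\circ B=\frac12(AB+BA)$, and for $\sigma\succ0$ let $\Omega_\sigma$ be the inverse of $H\mapsto\sigma\circ H$. The supremum is then attained at $H=\Omega_\sigma(\rho-\sigma)$. For $\sigma=\diag(\beta)$ its value is $\sum_{i,j}2|\rho_{ij}-\sigma_{ij}|^2/(\beta_i+\beta_j)$.

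Rescaling $H$ in the definition shows that, when the divergence is finite,
\begin{equation}\label{eq:cs}
\tr((\rho-\sigma)H)^2\le\chi^2_\cA(\rho\|\sigma)\cdot\tr(\sigma H^2)\qquad\text{for all }H\in\cA .
\end{equation}
We write $\langle A,B\rangle_\sigma=\Re\tr(\sigma AB)$, and call $\sigma$ \emph{faithful on~$\cA$} if this form is positive definite on~$\cA$.

\begin{lemma}\label{lem:bures}
If $\sigma$ is faithful on~$\cA$, then $\B_\cA(\rho,\sigma)^2\le\chi^2_\cA(\rho\|\sigma)$.
\end{lemma}
\begin{proof}
Let $\mu=\chi^2_\cA(\rho\|\sigma)$. The maximizer $L\in\cA$ satisfies $\tr((\rho-\sigma)H)=\tr((\sigma\circ L)H)$ for all $H\in\cA$. Hence $\tr(\sigma L)=0$ and $\tr(\sigma L^2)=\mu$. With $Z=1+\mu/4$, the matrices
\[
\rho'=\frac{\rho+L\sigma L/4}{Z},\qquad
\sigma'=\frac{(I+L/2)\sigma(I+L/2)}{Z}=\frac{\sigma+\sigma\circ L+L\sigma L/4}{Z}
\]
are therefore states that agree on~$\cA$. We have $\F(\rho,\rho')\ge Z^{-1/2}$ by~\eqref{eq:dom}, and $\F(\sigma,\sigma')\ge\tr(\sigma(I+L/2))/\sqrt Z=Z^{-1/2}$ by~\eqref{eq:uhl}. Since $2(1-Z^{-1/2})\le\mu/4$, each of the two Bures distances is at most $\sqrt\mu/2$.
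\end{proof}

Our tests begin by replacing each copy, independently with probability~$\eta$, by a known state~$\tau$.

\begin{lemma}\label{lem:mix}
Let $\eta=10^{-6}\eps$, let $\tau$ be a state, and put $\varrho=(1-\eta)\rho+\eta\tau$ and $\omega=(1-\eta)\sigma+\eta\tau$. Then $\chi^2(\varrho\|\omega)\le\chi^2(\rho\|\sigma)$. If $\omega$ is faithful on~$\cA$ and $\chi^2_\cA(\varrho\|\omega)\le1.99\eps$, then $\B_\cA(\rho,\sigma)^2\le2\eps$ and \eqref{eq:uniform} holds.
\end{lemma}
\begin{proof}
The first claim follows from the definition, since $\varrho-\omega=(1-\eta)(\rho-\sigma)$ and $\omega\succeq(1-\eta)\sigma$. By~\eqref{eq:dom}, both $\B(\rho,\varrho)$ and $\B(\sigma,\omega)$ are at most $\sqrt{2\eta}$. Lemma~\ref{lem:bures} and the triangle inequality for~$\B$ give
\[
\B_\cA(\rho,\sigma)\le\sqrt{1.99\eps}+2\sqrt{2\eta}<\sqrt{2\eps}.
\]
Finally, apply~\eqref{eq:cs} to $\varrho,\omega$ and the observable $H-\tr(\sigma H)I$. This gives
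\[
(1-\eta)|\tr((\rho-\sigma)H)|\le\sqrt{1.99\eps}\cdot\sqrt{\Var_\sigma[H]+4\eta\|H\|^2},
\]
which implies~\eqref{eq:uniform}.
\end{proof}

\subsection{Averaged two-copy observables}

Measuring an observable $H$ on a state~$\varrho$ gives a random variable with mean $\E_\varrho[H]=\tr(\varrho H)$ and variance $\Var_\varrho[H]=\tr(\varrho H^2)-\tr(\varrho H)^2$. A \emph{kernel} is an observable~$K$ on two copies that commutes with $\SWAP$. For $n\ge2$ let
\[
\cO[K]=\binom n2^{-1}\sum_{r<s}K^{(r,s)},
\]
where the superscript names the copies on which $K$ acts. Its mean on $\varrho^{\otimes n}$ is $\E_{\varrho\otimes\varrho}[K]$. The following variance calculation is standard; compare~\cite{BOW19}.

\begin{lemma}\label{lem:ustat}
Let $f=\tr_2(K(I\otimes\varrho))$. Then $\displaystyle\Var_{\varrho^{\otimes n}}[\cO[K]]\le\frac4{n^2}\E_{\varrho\otimes\varrho}[K^2]+\frac4n\Var_\varrho[f]$.
\end{lemma}
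\begin{proof}
The variance is the average covariance of two independently chosen terms. Terms on disjoint pairs have covariance zero. The pairs are equal with probability $\binom n2^{-1}\le4/n^2$, and then the covariance is at most $\E[K^2]$. They share one copy with probability $2(n-2)/\binom n2\le4/n$. Expanding $K$ in product operators shows $\E[K^{(1,2)}K^{(1,3)}]=\tr(\varrho f^2)$, so in this case the covariance is $\Var_\varrho[f]$.
\end{proof}

\section{Chi-squared estimation on an observable space}\label{sec:est}

\subsection{Two observables}

In this section $\omega$ is a known state, faithful on~$\cA$, and $\varrho$ is an arbitrary unknown state. We assume $m=D-1\ge1$, since our theorems are trivial for $D=1$. Let $I,L_1,\dots,L_m$ be an orthonormal basis of~$\cA$ for $\langle\cdot,\cdot\rangle_\omega$, and suppose that
\begin{equation}\label{eq:lev}
\Lambda:=\sum_{a=1}^mL_a^2\preceq R\cdot I .
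\end{equation}
The number~$R$ takes over the role that the least eigenvalue of the target plays in~\cite{BOW19}. Define
\[
v_a=\tr(\varrho L_a),\qquad \Gamma_{ab}=\tr(\varrho L_aL_b),\qquad \mu=\sum_av_a^2,\qquad g=\hs{\Gamma}.
\]
Expanding $H$ in our basis shows that $\mu=\chi^2_\cA(\varrho\|\omega)$. The complex matrix $\Gamma$ is positive semidefinite, being the Gram matrix of the $L_a\sqrt\varrho$ in the Hilbert--Schmidt inner product.

\begin{definition}
The \emph{first-} and \emph{second-moment kernels} are
\[
K_1=\sum_aL_a\otimes L_a,\qquad K_2=\sum_{a,b}L_aL_b\otimes L_bL_a .
\]
\end{definition}

Exchanging $a$ and~$b$ shows that $K_2$ is Hermitian and commutes with $\SWAP$. The means of $K_1$ and $K_2$ on $\varrho\otimes\varrho$ are $\mu$ and~$g^2$.

We want to estimate~$\mu$, but the variance of $\cO[K_1]$ depends on~$g$. The products $L_aL_b$ usually lie outside~$\cA$, so $g$ can be large while $\mu$ is small. We use $\cO[K_2]$ to detect this. Its variance involves products of four~$L_a$'s, and the main point of this section is that these are controlled by $g$ and~$R$ alone.

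\subsection{Analyzing the variances}

\begin{lemma}\label{lem:gram}
Let $X$ be the Gram matrix of the $m^2$ matrices $L_aL_b\sqrt\varrho$, indexed by pairs $(a,b)$. Then $X\preceq R\,(I\otimes\Gamma)$ and $\hs X\le Rg$.
\end{lemma}
\begin{proof}
By~\eqref{eq:lev}, the block row $(L_1\ \cdots\ L_m)$ has operator norm at most $\sqrt R$. So for $z\in\mathbb{C}^{m}\otimes\mathbb{C}^m$,
\begin{equation}\label{eq:row}
z^\dagger Xz=\Bigl\|\sum_aL_a\sum_bz_{ab}L_b\sqrt\varrho\Bigr\|_{\mathrm{HS}}^2
\le R\sum_a\Bigl\|\sum_bz_{ab}L_b\sqrt\varrho\Bigr\|_{\mathrm{HS}}^2
=R\sum_{a,b,c}\overline{z_{ab}}\,\Gamma_{bc}\,z_{ac}.
\end{equation}
This is the first claim. The partial trace of~$X$ over its first index has entries $(\tr_1X)_{bc}=\tr(\varrho L_b\Lambda L_c)$, so $\tr_1X\preceq R\Gamma$. Since $X$ and $\Gamma$ are positive semidefinite,
\[
\tr(X^2)\le R\tr(X(I\otimes\Gamma))=R\tr((\tr_1X)\Gamma)\le R^2\tr(\Gamma^2).\qedhere
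\]
\end{proof}

\begin{proposition}\label{prop:var}
On $\varrho^{\otimes n}$,
\[
\Var[\cO[K_1]]\le\frac{4g^2}{n^2}+\frac{4g\mu}n,\qquad
\Var[\cO[K_2]]\le\frac{4R^2g^2}{n^2}+\frac{4Rg^3}n .
\]
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:ustat}. For the first kernel, $\E[K_1^2]=\sum_{a,b}\Gamma_{ab}^2\le g^2$. Here $f=\sum_av_aL_a$, so $\tr(\varrho f^2)=v^\top\Gamma v\le g\mu$.

For the second kernel, Cauchy--Schwarz and Lemma~\ref{lem:gram} give
\[
\E[K_2^2]=\hs{K_2(\sqrt\varrho\otimes\sqrt\varrho)}^2=\sum_{a,b,c,e}X_{(a,b),(c,e)}X_{(b,a),(e,c)}\le\hs X^2\le R^2g^2 .
\]
Here $f=\sum_{a,b}\Gamma_{ba}L_aL_b$. Taking $z_{ab}=\Gamma_{ba}$ in~\eqref{eq:row} gives $\tr(\varrho f^2)\le R\tr(\Gamma^3)\le Rg^3$.
\end{proof}

Next we check that $g$ is small for the states we must accept.

\begin{proposition}\label{prop:g}
$g^2\le4m+4R\,\chi^2(\varrho\|\omega)$.
\end{proposition}
\begin{proof}
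We may assume the divergence is finite. Since $\hs{\Re\Gamma}^2-\hs{\Im\Gamma}^2=\E[K_1^2]\ge0$, we have $g^2\le2\hs{\Re\Gamma}^2$. Write $\Re\Gamma=I+M$, where $M_{ab}=\Re\tr((\varrho-\omega)L_aL_b)$ is real and symmetric. Then $g^2\le4m+4\hs M^2$.

The observable $H=\sum_{a,b}M_{ab}L_aL_b$ satisfies $\tr((\varrho-\omega)H)=\hs M^2$. Apply~\eqref{eq:row} with $\omega$ in place of~$\varrho$ and $z=M$. As $M$ is real and the $L_a$ are orthonormal, this gives $\tr(\omega H^2)\le R\hs M^2$. Now~\eqref{eq:cs}, for the space of all observables, yields $\hs M^2\le R\,\chi^2(\varrho\|\omega)$.
\end{proof}

\subsection{Consequences for testing}

\begin{theorem}\label{thm:core}
Assume~\eqref{eq:lev} and let $0<\theta\le2$. Then $O(\sqrt m/\theta+\sqrt{R/\theta})$ copies of~$\varrho$ suffice to distinguish (whp) $\chi^2(\varrho\|\omega)\le.99\theta$ from $\chi^2_\cA(\varrho\|\omega)>\theta$.
\end{theorem}
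\begin{proof}
Let $g_0=2\sqrt{m+R\theta}$ and $n=\lceil Cg_0/\theta\rceil$, where $C$ is a large universal constant. Measure $\cO[K_1]$ on $n$ copies and $\cO[K_2]$ on $n$ further copies, obtaining $Y_1$ and~$Y_2$. Report ``close'' if and only if $Y_1\le.995\theta$ and $Y_2\le2g_0^2$.

We have $g_0/n\le\theta/C$ and $R/n\le g_0/(4C)$. Proposition~\ref{prop:var} therefore gives
\begin{align*}
\Var[Y_2]&\le O(1/C)\cdot\max\{g,g_0\}^4&&\text{always},\\
\Var[Y_1]&\le O(1/C)\cdot\max\{\mu,\theta\}^2&&\text{if }g\le2g_0 .
\end{align*}
By Chebyshev's inequality, with probability at least $.9$ we have $|Y_2-g^2|\le\frac12\max\{g,g_0\}^2$ and, provided $g\le2g_0$, also $|Y_1-\mu|\le.004\max\{\mu,\theta\}$. Assume this happens.

If $\chi^2(\varrho\|\omega)\le.99\theta$, then $\mu\le.99\theta$, and $g\le g_0$ by Proposition~\ref{prop:g}. So the test reports ``close''. Suppose instead that $\mu>\theta$. If $g>2g_0$, then $Y_2\ge g^2/2>2g_0^2$. Otherwise $Y_1\ge.996\mu>.995\theta$. In both cases the test reports ``far''.
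\end{proof}

\section{Conditioning the target state}\label{sec:cond}

\subsection{Choosing the noise}

To apply Theorem~\ref{thm:core} we need $R=O(D/\eps)$. We obtain it by adapting the state~$\tau$ of Lemma~\ref{lem:mix} to the problem. As before, $\omega=(1-\eta)\sigma+\eta\tau$.

\begin{proposition}\label{prop:design}
For all $\sigma$ and~$\cA$ there is a state~$\tau$ such that $\omega$ is faithful on~$\cA$ and \eqref{eq:lev} holds with $R=D/\eta$.
\end{proposition}
\begin{proof}
Fix a basis of~$\cA$, and let $G(\omega)$ be its Gram matrix for $\langle\cdot,\cdot\rangle_\omega$. By compactness some state $\tau$ maximizes $\det G(\omega)$. The maximum is positive, as $\tau=I/d$ shows, so the resulting $\omega$ is faithful on~$\cA$.

A change of basis multiplies the determinant by a positive constant. We may thus assume the fixed basis is $I,L_1,\dots,L_m$, orthonormal at the maximizer. There $G=I$, so the derivative of $\det G$ equals that of $\tr G=1+\tr(\omega\Lambda)$. Moving $\tau$ towards any state~$\nu$ shows that $\eta\tr((\nu-\tau)\Lambda)\le0$. Hence
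\[
\|\Lambda\|\le\tr(\tau\Lambda)\le\tr(\omega\Lambda)/\eta=m/\eta.\qedhere
\]
\end{proof}

For a linear family of states, the observable space must be chosen together with the noise. The determinant is now minimized.

\begin{proposition}\label{prop:lewis}
Let $\sigma\in\cV$ and $\dim\cV=D$, and let $\cV_0$ be the space of traceless elements of~$\cV$. There is a state $\tau\succ0$ such that $\cA=\mathbb{R}I+\Omega_\omega(\cV_0)$ has dimension~$D$ and satisfies~\eqref{eq:lev} with $R=2D/\eta$.
\end{proposition}
\begin{proof}
Consider the states $\tau=\frac12\nu+\frac1{2d}I$, where $\nu$ ranges over all states. Each gives $\omega\succ0$. Fix a basis $B_1,\dots,B_m$ of~$\cV_0$, and put
\[
L_a=\Omega_\omega(B_a),\qquad G(\omega)_{ab}=\langle L_a,L_b\rangle_\omega=\tr(B_aL_b).
\]
The matrix $G(\omega)$ is positive definite and depends smoothly on~$\nu$. Choose $\nu$ to minimize its determinant. After changing the fixed basis, we may assume $G=I$ at the minimizer. Since $\tr(\omega L_a)=\tr B_a=0$, the matrices $I,L_1,\dots,L_m$ then form an orthonormal basis of~$\cA$.

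Let $\omega$ vary with velocity~$\dot\omega$. Differentiating $\omega\circ L_a=B_a$ gives $\omega\circ\dot L_a=-\dot\omega\circ L_a$, so
\[
\dot G_{aa}=\tr((\omega\circ L_a)\dot L_a)=\tr(L_a(\omega\circ\dot L_a))=-\tr(\dot\omega L_a^2).
\]
Thus, when $\nu$ moves towards a state~$\nu'$, the derivative of $\det G$ is $-\frac\eta2\tr((\nu'-\nu)\Lambda)$. This must be nonnegative for every~$\nu'$. Hence $\|\Lambda\|\le\tr(\nu\Lambda)\le2\tr(\omega\Lambda)/\eta=2m/\eta$.
\end{proof}

\subsection{Consequences for testing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau$ from Proposition~\ref{prop:design}, turn the copies of~$\rho$ into copies of $\varrho=(1-\eta)\rho+\eta\tau$, and apply Theorem~\ref{thm:core} with $\theta=1.99\eps$. Since $R=O(D/\eps)$, this uses $O(\sqrt D/\eps)$ copies. Now use Lemma~\ref{lem:mix}. If $\chi^2(\rho\|\sigma)\le1.96\eps$, then $\chi^2(\varrho\|\omega)\le.99\theta$. If $\B_\cA(\rho,\sigma)^2>2\eps$ or \eqref{eq:uniform} fails, then $\chi^2_\cA(\varrho\|\omega)>\theta$.
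\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Run the same test with $\tau$ and $\cA$ from Proposition~\ref{prop:lewis}. The copy count and the close case are as before. Since $\varrho-\omega=(1-\eta)(\rho-\sigma)\in\cV_0$, the maximizer $\Omega_\omega(\varrho-\omega)$ lies in~$\cA$. Therefore $\chi^2_\cA(\varrho\|\omega)=\chi^2(\varrho\|\omega)$. If $\F(\rho,\sigma)<1-\eps$, this exceeds $1.99\eps$, by Lemma~\ref{lem:mix} for the space of all observables.
\end{proof}

\section{A lower bound for every observable space}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $I,L_1,\dots,L_m$ be an orthonormal basis of~$\cA$ for $\sigma=I/d$. For uniformly random $z\in\{\pm1\}^m$, put $H_z=m^{-1/2}\sum_az_aL_a$. Let $w$ be such that the event $\mathcal G=\{\|H_z\|\le w\}$ has probability at least~$.9$. As $\tr(H_z^2)=d$, we can always take $w^2=d$. For a Pauli basis, the matrix Rademacher inequality~\cite{Tro12} gives $\Pr[\|H_z\|\ge w]\le2de^{-w^2/2}$, so we can take $w^2=2\ln(20d)$. In both cases $s=5\sqrt\eps$ satisfies $sw\le1$. So for $z\in\mathcal G$, the matrix $\rho_z=(I+sH_z)/d$ is a state in~$\cA$, and $\rho_z\preceq2\sigma$.

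We first show that these states are far from~$\sigma$. Let $\nu,\nu'$ be states at Bures distance~$b$. Choose optimal $A,A'$ in~\eqref{eq:uhl} and expand $A'=A+(A'-A)$. For every observable~$H$, this gives
\[
|\tr((\nu'-\nu)H)|\le2b\sqrt{\tr(\nu H^2)}+b^2\|H\| .
\]
Apply this with $H=H_z$ to the two pairs that attain $b_z=\B_\cA(\rho_z,\sigma)$. We obtain
\[
s=\tr((\rho_z-\sigma)H_z)\le2\sqrt2\,b_z+b_z^2/s .
\]
This forces $b_z>.3s$, and so $b_z^2>2\eps$.

Now let $\bar\rho=\E[\rho_z^{\otimes n}\mid\mathcal G]$. For $z,z'\in\mathcal G$ we have $0\le d\tr(\rho_z\rho_{z'})=1+s^2\langle z,z'\rangle/m$. Thus, with $z,z'$ independent and uniform,
\[
d^n\tr(\bar\rho^2)\le\frac1{.81}\E\exp\Bigl(\frac{ns^2\langle z,z'\rangle}m\Bigr)\le\frac1{.81}\exp\Bigl(\frac{n^2s^4}{2m}\Bigr).
\]
If $n\le\sqrt m/(2s^2)=\sqrt m/(50\eps)$, the right side is less than~$1.4$. Cauchy--Schwarz then gives $\|\bar\rho-\sigma^{\otimes n}\|_1^2\le d^n\tr(\bar\rho^2)-1<4/9$. So the acceptance probabilities of any test on $\bar\rho$ and on $\sigma^{\otimes n}$ differ by less than~$1/3$.
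\end{proof}

\section{Implementing the unrestricted test}\label{sec:impl}

We now prove Theorem~\ref{thm:circuit}. Padding with zeros, we assume that $d$ is a power of two. A circuit \emph{implements} a unitary to error~$\delta$ if, on inputs with zeroed ancillas, it is within operator-norm distance~$\delta$ of applying the unitary and leaving the ancillas zeroed. Such errors add under composition. We use three standard tools.

\begin{fact}[\cite{Ben73}]\label{fact:rev}
If $f$ has a Boolean circuit of size~$S$ and depth~$T$, then $\ket{x,y}\mapsto\ket{x,y\oplus f(x)}$ has a circuit of size $O(S)$ and depth $O(T\log S)$. If $f$ is an involution, two uses of this circuit and a swap implement $\ket x\mapsto\ket{f(x)}$.
\end{fact}

\begin{fact}[Batch lookup; cf.~\cite{BBG+13}]\label{fact:lookup}
Given $N$ key--value pairs and $N$ query keys, each of $b$ bits, a Boolean circuit of size $N\cdot\mathrm{poly}(b,\log N)$ and depth $\mathrm{poly}(b,\log N)$ returns for each query a matching value, or reports that there is none.
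\end{fact}

\noindent The circuit sorts the pairs and queries together by key with Batcher's network~\cite{Bat68}, passes values to the queries by a prefix scan, and undoes the sort.

\begin{fact}[\cite{BCC+15}]\label{fact:sim}
For $|t|=O(1)$ and $0<\delta<1/2$, there is a circuit that, for every unitary~$U$, implements $\exp(it(U+U^\dagger)/2)$ to error~$\delta$. It makes $O(\log(1/\delta))$ calls to controlled-$U^{\pm1}$. Its remaining $\mathrm{polylog}(1/\delta)$ gates act only on ancillas.
\end{fact}

\subsection{Evolving under a sum of transpositions}

On $N$ registers of dimension~$d$, the Jucys--Murphy elements are $J_s=\sum_{r<s}\SWAP^{(r,s)}$ for $2\le s\le N$. They commute with each other.

\begin{proposition}\label{prop:jm}
Suppose $|\phi|N=O(1)$, and $N$ and $1/\delta$ are at most $\mathrm{poly}(d/\eps)$. With control qubits $c_2,\dots,c_N$, the unitary $\exp(i\phi\sum_sc_sJ_s)$ can be implemented to error~$\delta$ in size $\wO(N)$ and depth $\wO(1)$.
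\end{proposition}

A quantum walk for one $J_s$ costs about $s$ gates per step, so running the walks in turn would cost about~$N^2$. We design walks that commute exactly, and take one step of all of them at once.

For each~$s$, add a pointer register holding $p_s\in\{1,\dots,s-1\}$. Let $\ket{u_s}$ be the uniform superposition of these values, and let $Q_s=\ket{u_s}\bra{u_s}$. Let $T_s$ be the involution of basis states that swaps data registers $p_s$ and~$s$, and also applies the transposition $(p_s\ s)$ to the \emph{value} of every pointer $p_t$ with $t>s$.

\begin{lemma}\label{lem:commute}
For $r\ne s$, each of $T_r,Q_r$ commutes with each of $T_s,Q_s$.
\end{lemma}
\begin{proof}
Let $r<s$. On a basis state, put $\pi=(p_r\ r)$ and $\pi'=(p_s\ s)$. In either order, $T_r$ and $T_s$ together apply $\pi$ to the pointers $p_t$ with $r<t\le s$. If $T_s$ acts first, the data positions and the values of the later pointers are permuted by $\pi\pi'$. If $T_r$ acts first, then $T_s$ uses the transposition $(\pi(p_s)\ s)=\pi\pi'\pi^{-1}$, and the total is again $\pi\pi'$.

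The projector $Q_r$ acts on a register that $T_s$ and $Q_s$ do not touch. Finally, for each fixed value of~$p_r$, the operator $T_r$ is a tensor product whose factor on pointer~$s$ permutes $\{1,\dots,s-1\}$. That factor fixes $\ket{u_s}$, so $T_r$ commutes with~$Q_s$.
\end{proof}

\begin{lemma}\label{lem:step}
With control qubits $b_s$, the unitary $\prod_sT_s^{b_s}$ has a circuit of size $\wO(N)$ and depth $\wO(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:commute} this is an involution of basis states, so by Fact~\ref{fact:rev} a Boolean circuit suffices. Apply the factors in decreasing order of~$s$. Then each reads the original value of its pointer. With $\pi_s=(p_s\ s)^{b_s}$, the data are permuted by $\pi_2\cdots\pi_N$, and pointer~$s$ ends with the value $\pi_2\cdots\pi_{s-1}(p_s)$.

For an interval~$A$ of indices, let $\pi_A$ be the product of the $\pi_s$, $s\in A$, with indices increasing from left to right. It fixes every point outside $\{s,p_s:s\in A\}$, so a table of $2|A|$ entries describes it. We recursively compute this table and the values $y_s^A=\pi_{\{r\in A:r<s\}}(p_s)$ for $s\in A$.

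If $A$ has left half $A'$ and right half $A''$, then $\pi_A=\pi_{A'}\pi_{A''}$. Also $y^A_s=y_s^{A'}$ for $s\in A'$, and $y_s^A=\pi_{A'}(y_s^{A''})$ for $s\in A''$. A merge therefore takes $O(1)$ batch lookups of size $O(|A|)$, with a missing key treated as a fixed point. There are $O(\log N)$ levels of recursion. One final batch lookup permutes the data.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jm}]
Prepare the pointers in $\ket u=\bigotimes_s\ket{u_s}$, and let $U_s=T_s(2Q_s-I)$. Relabeling a uniform pointer leaves it unchanged. So for every data state~$\ket\psi$,
\[
\tfrac12(U_s+U_s^\dagger)\ket u\ket\psi=Q_sT_s\ket u\ket\psi=\ket u\otimes\frac{J_s}{s-1}\ket\psi .
\]
Let $\mathcal C_s$ be the circuit of Fact~\ref{fact:sim} for $U_s$, with time $\phi(s-1)$ and error $\delta/N$. Give it its own ancillas and control it by~$c_s$. It applies $\exp(i\phi c_sJ_s)$ to the data and restores $\ket u$, up to error $\delta/N$. Running all the $\mathcal C_s$ and unpreparing $\ket u$ thus implements the desired unitary.

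By Lemma~\ref{lem:commute}, every operation of $\mathcal C_r$ commutes with every operation of $\mathcal C_s$ when $r\ne s$. We may therefore interleave the circuits without changing their product. Insert calls with control~$0$ so that all of them follow one schedule of $\wO(1)$ calls. Each round of calls is then
\[
\prod_sU_s^{b_s}=\Bigl(\prod_sT_s^{b_s}\Bigr)\Bigl(\prod_s(2Q_s-I)^{b_s}\Bigr)
\]
or its inverse. Lemma~\ref{lem:step} handles the first product. Everything else acts separately on $N-1$ groups of $\wO(1)$ qubits, with $\wO(1)$ gates per group.
\end{proof}

\subsection{A rounded chi-squared observable}

Apply Lemma~\ref{lem:mix} with $\tau=I/d$, which costs $\wO(1)$ gates per copy. Then $\omega=\diag(\beta)$ with all $\beta_i\ge\eta/d$. Define
\[
\Delta=\varrho-\omega,\qquad\ell(i)=\lfloor\log_2(1/\beta_i)\rfloor,\qquad W_{ij}=2^{\min\{\ell(i),\ell(j)\}},\qquad\mu=\sum_{i,j}W_{ij}|\Delta_{ij}|^2 .
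\]
Since $\frac12\le W_{ij}\max\{\beta_i,\beta_j\}\le1$, we have $\mu\le\chi^2(\varrho\|\omega)\le4\mu$. By Lemma~\ref{lem:mix}, it suffices to distinguish $\mu\le.49\eps$ from $\mu>.4975\eps$. Put
\[
S=\sum_{i,j}W_{ij}\ket{ji}\bra{ij},\qquad G=\diag(W_{ii}\beta_i),\qquad K=S-G\otimes I-I\otimes G+\tr(\omega G)\,I\otimes I .
\]
Then $\cO=\cO[K]$ has mean~$\mu$. The next estimate follows the calculation for the unrounded weights in~\cite{BOW19}.

\begin{proposition}\label{prop:rounded}
We have $\tr(\varrho\omega^{-1})\le d(1+2\sqrt{\mu/\eta})$. If $n\ge Cd/\eps$ with $C\ge2$, then $\Var[\cO]\le O(1/C)\cdot\max\{\mu,\eps\}^2$.
\end{proposition}
\begin{proof}
By Cauchy--Schwarz, $\sum_i\Delta_{ii}/\beta_i\le(\sum_i1/\beta_i)^{1/2}(4\mu)^{1/2}$, which gives the first claim. Next,
\[
\E[S^2]=\sum_{i,j}W_{ij}^2\varrho_{ii}\varrho_{jj}\le\tr(\varrho\omega^{-1})^2
\]
and $\|K-S\|\le2$, so $\E[K^2]=O(d^2(1+\mu/\eps))$.

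Up to a multiple of~$I$, the matrix $f$ of Lemma~\ref{lem:ustat} is $\Phi=(W_{ij}\Delta_{ij})_{ij}$. We have $\tr(\omega\Phi^2)=\sum_{i,j}\beta_iW_{ij}^2|\Delta_{ij}|^2\le\mu$. The smaller of $W_{ki},W_{ij}$ is at most $W_{jk}$, and the larger is at most $d/\eta$. Hence
\[
|\tr(\Delta\Phi^2)|\le\Bigl(\sum_{i,j,k}W_{ki}|\Delta_{ki}|^2W_{ij}|\Delta_{ij}|^2\Bigr)^{1/2}\Bigl(\sum_{i,j,k}W_{ki}W_{ij}|\Delta_{jk}|^2\Bigr)^{1/2}\le\mu\cdot d\sqrt{\mu/\eta}.
\]
So $\Var_\varrho[f]\le\mu+d\mu^{3/2}/\sqrt\eta$, and Lemma~\ref{lem:ustat} finishes the proof.
\end{proof}

The rounding lets us split $\cO$ into commuting pieces. For $0\le k\le\log_2(d/\eta)$, let $P_k$ project onto the span of $\{\ket i:\ell(i)\ge k\}$, and let $H_k=\sum_{r<s}((P_k\otimes P_k)\SWAP)^{(r,s)}$. With $w_0=1$ and $w_k=2^{k-1}$ for $k\ge1$,
\begin{equation}\label{eq:split}
\cO=\binom n2^{-1}\sum_kw_kH_k-\frac2n\sum_sG^{(s)}+\tr(\omega G)I .
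\end{equation}
Let $Z$ be the diagonal observable with $Z\ket{x_1\cdots x_n}=(\sum_s2^{\ell(x_s)})\ket{x_1\cdots x_n}$.

\begin{lemma}\label{lem:levels}
The operators $H_k$, $\sum_sG^{(s)}$, and $Z$ all commute.
\end{lemma}
\begin{proof}
Each $H_k$ preserves the span of the rearrangements of a string, and the last two operators are scalars on that span. Now let $k<l$. Both $H_k$ and $H_l$ preserve the span of the strings with a given set $A=\{s:\ell(x_s)\ge k\}$. On that span $H_k$ is the sum of the transpositions of~$A$, and $H_l$ commutes with every permutation of~$A$.
\end{proof}

\subsection{Assembling the circuit}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Take $n=\lceil Cd/\eps\rceil$ copies of~$\varrho$, with $C$ a large constant, and let $z_0=10^6nd$. The test is as follows.
\begin{enumerate}
\item Measure whether $Z\le z_0$. If not, report ``far''.
\item Run phase estimation for $\cO$, with accuracy $.001\eps$ and failure probability~$.01$. Report ``close'' if and only if the estimate is at most $.494\eps$.
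\end{enumerate}
Since $Z$ and $\cO$ commute, their values may be treated as jointly distributed random variables. By Proposition~\ref{prop:rounded}, the value of $\cO$ is within $.002\max\{\mu,\eps\}$ of~$\mu$ with probability at least~$.99$. If $\mu\le.49\eps$, then also $\E[Z]\le n\tr(\varrho\omega^{-1})\le1401nd$, so Step~1 rejects with probability below~$.01$. In both cases the test is therefore correct with probability at least~$.97$.

Step~1 takes a batch lookup in the table of~$\ell$, an addition, and a comparison, after which the workspace is uncomputed. For Step~2, note that $\|\cO\|\le d/\eta+2$. Standard phase estimation thus uses $\wO(1)$ gates and $O(\log(2d/\eps))$ controlled evolutions $e^{it\cO}$, each with $|t|=O(1/\eps)$. These are needed only on the invariant subspace $Z\le z_0$. By Lemma~\ref{lem:levels}, we can evolve under the terms of~\eqref{eq:split} one after another. For the diagonal term, look up the phase for each copy to $O(\log(2d/\eps))$ bits, apply it, and uncompute.

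It remains to implement $e^{i\phi H_k}$ for $\phi=tw_k/\binom n2$. Coherently flag the registers with $\ell(x_s)\ge k$. Since $Z\le z_0$, there are at most $N=\min\{n,\lfloor z_0/2^k\rfloor\}$ of them, and
\[
|\phi|N=O(|t|z_0/n^2)=O(d/(\eps n))=O(1).
\]
Move the flagged registers to the front with a sorting network, recording its comparisons. The record depends only on the flags. Now $H_k$ acts as $\sum_{s\le N}c_sJ_s$, where $c_s$ is the flag in position~$s$. Apply Proposition~\ref{prop:jm} with $\delta=c\eps/d$ for a small constant~$c$, taking as controls the conjunctions of the flags with the phase-estimation control. The ideal evolution only permutes flagged registers, so we can then undo the sort and uncompute the flags.

Altogether there are $O(\log^2(2d/\eps))$ subroutines, each of size $\wO(n)$ and depth $\wO(1)$. For small enough~$c$ and enough bits of precision, their errors sum to less than~$.01$.
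\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
A \emph{multiplexed gate} applies to one qubit a unitary selected by the values of the other qubits. Every $d\times d$ unitary is a product of $O(d)$ multiplexed gates~\cite{BVMS05}. To apply one of them to all $n$ copies, fetch for each copy the four angles describing its selected unitary, to $O(\log(2d/\eps))$ bits, with one batch lookup. Then apply the rotations and uncompute. This costs $\wO(n+d)$ gates. So all copies can be rotated into the eigenbasis of~$\sigma$, with total error~$.01$, using $\wO(d^2/\eps)$ gates. Now use the circuit of Theorem~\ref{thm:circuit}.

For the lower bound, there are $2^{\Omega(d^2)}$ states whose pairwise trace distances, and hence infidelities, exceed a positive constant~\cite{HHJ+17}. Suppose each has a tester with at most $s\le d^2$ gates. Renumber the $O(s)$ copies and ancillas that a tester touches, and round its gates to accuracy $1/(100s)$. The result is described by $O(s\log d)$ bits. It accepts its own state with probability above~$1/2$, and every other state of the family with probability below~$1/2$. The descriptions are therefore distinct, and $s\log d=\Omega(d^2)$.
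\end{proof}

\end{document}
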